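# PATHWISE UNBIASED ESTIMATION FOR SDE'S

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized estimator of Rhee and Glynn is unbiased even conditionally on the driving Brownian path. We ask when an estimator with this property can have finite variance and finite expected work. Work is the number of adaptively chosen observations of the path, each a linear functional or a yes/no question about a single coordinate. We consider Lipschitz final value functionals of stochastic differential equations (SDEs) whose coefficients have bounded continuous first and second derivatives. Such an estimator exists if and only if an explicit constant $\Lambda$, built from the Lie brackets of the diffusion vector fields, vanishes. In that case strong order 1 is attainable and the Rhee–Glynn construction applies. If $\Lambda>0$ and the observations are linear, the least product of variance and expected work at root mean square conditional bias $\delta$ is asymptotic to $(\Lambda/\pi)^2\log^2(1/\delta)$. We also show that the Girsanov weight of a bounded drift of the same smoothness admits such an estimator if and only if the drift is a gradient.

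## 1 INTRODUCTION

Rhee and Glynn (2012) showed how to remove the discretization bias from an SDE simulation by randomizing the level of refinement; see also McLeish (2011). In particular, suppose that

$$dX(t)=\mu(X(t))\,dt+\sum_{i=1}^m\sigma_i(X(t))\,dB^i(t),\qquad X(0)=x_0\in R^d, \tag{1}$$

where $B$ is $m$-dimensional standard Brownian motion on $[0,1]$. Let $F=k(X)$ be the functional of interest, and let $F_n$ approximate $F$ using the values of $B$ on the grid of mesh $2^{-n}$. Their estimator is

$$Z=F_0+\sum_{n=1}^N\frac{F_n-F_{n-1}}{P(N\ge n)}, \tag{2}$$

with $N$ independent of $B$. If $E|F_n-F|^2=O(2^{-2rn})$ for some strong order $r>1/2$, the law of $N$ can be chosen so that both the variance and the expected work are finite. Rhee and Glynn (2015) and Vihola (2018) refine this condition for estimators built from a given sequence of approximations.

Because $N$ is independent of $B$, the estimator (2) satisfies more than $EZ=EF$. It is *pathwise unbiased*:

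$$E[Z\mid B]=F.$$

This is what allows $Z$ to replace $F$ when the path is reweighted, conditioned on, or shared with other parts of a model. It is also the key property of the Poisson estimator of Girsanov weights used by Beskos et al. (2006), who assume a gradient drift. Is strong order greater than $1/2$ really needed for this property, or could a different way of examining the path do without it?

The known lower bounds for strong approximation do not decide the matter. Clark and Cameron (1980) showed that $n$ equally spaced values of $B$ cannot approximate $\int_0^1B^1dB^2$ with root mean square error of smaller order than $n^{-1/2}$. Dickinson (2007) treated general linear functionals of $B$, and Müller-Gronbach (2002, 2004) found optimal rates and constants for adaptively chosen evaluation points. However, averaging independent runs of a pathwise unbiased estimator on one path gives exactly the rate $n^{-1/2}$, which these bounds permit.

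In this paper, we answer the question for $F=g(X(1))$, where $g$ is Lipschitz and the coefficients have bounded continuous first and second derivatives. Either the dyadic grids give strong order 1, or no algorithm using the observations described in Section 2 is pathwise unbiased with finite variance and finite expected work. In the second case we find the exact asymptotic price of a small conditional bias under linear observations. Its order is the squared logarithm familiar from the upper bound of Giles (2008). Our contribution is the lower bound over all such algorithms, together with the sharp constant.

Throughout, work counts observations of $B$ and ignores arithmetic. This strengthens the lower bounds, but our upper bounds use conditional expectations and are not offered as practical algorithms. Also, our results do not restrict estimators that are unbiased only for the number $EF$, such as those based on the antithetic method of Giles and Szpruch (2014).

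Section 2 presents the idea for quadratic functionals, and Section 3 extends the key inequality to yes/no questions. Section 4 proves the main theorem, which Section 5 applies to SDEs and to Girsanov weights.

## 2 THE BASIC IDEA

Write $B(h)=\int_0^1h\cdot dB$ for $h\in H=L^2([0,1];R^m)$. We use $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The singular values of an operator $U$ are $s_1(U)\ge s_2(U)\ge\cdots$, and $\|U\|_{\rm tr}$ is their sum.

An *algorithm* has a random seed independent of $B$. It makes $T$ observations, where $1\le T<\infty$ a.s., and returns $Z$. The choice of each observation, the decision to stop, and the output are measurable functions of the seed and the earlier answers. There are two kinds of observation:

- a *linear* observation returns $B(h)$ for a chosen $h\in H$;
- a *binary* observation returns $I(B^i\in A)$ for a chosen coordinate $i$ and Borel set $A\subset C[0,1]$.

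Linear observations include point values, time integrals, and Fourier or wavelet coefficients. Binary observations include the digits of a coordinate's maximum or exit time, and the layers of Beskos, Papaspiliopoulos, and Roberts (2008). Some restriction on the questions is unavoidable, since comparing $F$ itself with a random threshold already yields a pathwise unbiased estimator.

For a square integrable functional $F$ of $B$ and $\delta\ge0$, put

$$V(F,\delta)=\inf\{\operatorname{var}Z\cdot ET:\ \|E[Z\mid B]-F\|_2\le\delta\}.$$

The infimum is over algorithms with linear observations, finite variance and finite $ET$, and $\inf\emptyset=\infty$. Define $V^*(F,\delta)$ in the same way with both kinds of observation allowed. The product of variance and work is the efficiency criterion of Glynn and Whitt (1992).

For upper bounds we use the single-term construction of Rhee and Glynn (2015). Given finitely many algorithms $(Z_l,T_l)$, run the $l$th with probability proportional to $(EZ_l^2/ET_l)^{1/2}$ and divide its output by that probability. The result satisfies

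$$E[Z\mid B]=\sum_lE[Z_l\mid B],\qquad (EZ^2\,ET)^{1/2}=\sum_l(EZ_l^2\,ET_l)^{1/2}. \tag{3}$$

For lower bounds we argue as in the Cramér–Rao inequality. Let $\mathcal G$ be the $\sigma$-field generated by the seed and the answers, and let $Q$ be a centered, square integrable functional of $B$. Then $E[ZQ]=\operatorname{cov}(Z,E[Q\mid\mathcal G])$. Hence a conditional bias of at most $\delta$ forces

$$E[FQ]\le(\operatorname{var}Z)^{1/2}\,\|E[Q\mid\mathcal G]\|_2+\delta\|Q\|_2. \tag{4}$$

This remains true if $\mathcal G$ is enlarged. We therefore seek a $Q$ that has large covariance with $F$, but about which every algorithm learns little.

Let $U$ be a symmetric finite rank operator on $H$ with eigenvalues $u_k$ and orthonormal eigenvectors $e_k$. Set $Q_U=\sum_ku_k(B(e_k)^2-1)$, so that $EQ_U^2=2|U|^2$. Consider an algorithm with linear observations, and let $\Pi$ be the projection onto the span of the observed directions.

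By Gram–Schmidt, each new direction can be taken orthogonal to the earlier ones. Induction on the observations then shows that, given $\mathcal G$, the restriction of $B(\cdot)$ to the range of $\Pi^\perp=I-\Pi$ is still white noise. In this noise $Q_U$ is a quadratic polynomial, whose linear and quadratic parts are uncorrelated. Thus

$$\operatorname{var}(Q_U\mid\mathcal G)\ge2|\Pi^\perp U\Pi^\perp|^2\ge2|U|^2-4|U\Pi|^2.$$

Since $\Pi$ has rank at most $T$, taking expectations gives

$$\|E[Q_U\mid\mathcal G]\|_2^2\le4E\sum_{r=1}^Ts_r(U)^2. \tag{5}$$

The rank of $U$ does not appear in this bound.

Now let $F=\sum_k\lambda_k(B(e_k)^2-1)$. Take $u_k=\operatorname{sign}\lambda_k$ for $k\le n$ and $u_k=0$ otherwise. With $\delta=0$, (4) and (5) give

$$2\sum_{k\le n}|\lambda_k|\le(4\operatorname{var}Z\cdot ET)^{1/2}.$$

Conversely, if $\sum|\lambda_k|<\infty$, we can sample a single term with probability proportional to $|\lambda_k|$. This gives $T=1$ and $EZ^2=2(\sum|\lambda_k|)^2$. We have shown that a quadratic functional can be estimated exactly when its kernel is of trace class.

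**Theorem 1** *Let $F=\sum_k\lambda_k(B(e_k)^2-1)$, where the $e_k$ are orthonormal and $\sum\lambda_k^2<\infty$. Then*

$$\Big(\sum_k|\lambda_k|\Big)^2\le V(F,0)\le2\Big(\sum_k|\lambda_k|\Big)^2.$$

The eigenvalues of the Lévy area are of order $1/k$, so it just fails this test. Section 4 finds this obstruction inside a general SDE.

## 3 ALLOWING YES/NO QUESTIONS

Fix $i\ne j$ and two orthonormal systems $(e_k)_{k\le n}$ and $(e_k')_{k\le n}$ in $L^2[0,1]$. Put

$$\xi=\Big(\int e_k\,dB^i\Big)_{k\le n},\qquad\xi'=\Big(\int e_k'\,dB^j\Big)_{k\le n},\qquad Q=\xi\cdot\xi'.$$

We derive an analogue of (5) for algorithms using both kinds of observation. For binary observations alone, a bound of this type is due to Hadar et al. (2019), in the language of communication complexity. Girish et al. (2023) prove a related bound by adding linear measurements to a protocol. We give a direct argument that covers both kinds and a random $T$.

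We may condition on the seed and assume $ET<\infty$. We may also enlarge $\mathcal G$ so that each linear observation reveals its $m$ summands $\int h^l\,dB^l$.

We first identify the law of $B$ given $\mathcal G$. For a finite binary string $s$, consider the fictitious run in which the binary questions are answered from $s$. This run is abandoned if it needs more answers than $s$ supplies. It observes only linear functionals of single coordinates. Given its completed record, the coordinates are therefore independent, with Gaussian laws $\gamma_1,\dots,\gamma_m$.

Let $E_s$ be the event that the string of binary answers in the actual run is $s$. Given the fictitious record, $E_s$ is either empty or of the form $\{B^l\in A_l\text{ for all }l\}$, with conditional probability $\rho=\prod_l\gamma_l(A_l)$. The two runs coincide on $E_s$. Consequently, given $\mathcal G$, the coordinates are independent with laws $\gamma_l(\cdot\mid A_l)$.

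Let $\nu$ be the number of orthonormalized linear observations of $B^i$ and $B^j$, and let $\chi$ be the sum of their squares. In the fictitious run, each is standard normal given the past. Since $Ee^{\zeta^2/4}=\sqrt2$ for a standard normal $\zeta$, optional stopping gives $E[e^{\chi/4}2^{-\nu/2};\text{ the run ends}]\le1$. Hence

$$E[\rho^{-1}e^{\chi/4}2^{-\nu/2};E_s]\le1.$$

Multiply by $3^{-|s|}$, where $|s|$ is the length of $s$, and sum over $s$. We have $\sum_s3^{-|s|}=3$, and $|s|+\nu/2\le T$ on $E_s$. Jensen's inequality then gives, for the actual run,

$$E[\log(1/\rho)+\chi/4]\le(1+ET)\log3\le2.2\,ET. \tag{6}$$

We next use two facts about the quadratic Wasserstein distance $W_2$.

- If $\gamma$ is Gaussian with covariance at most $I$, then $W_2(\lambda,\gamma)^2$ is at most twice the relative entropy of $\lambda$ with respect to $\gamma$ (Talagrand 1996).
- If $\lambda$ has mean $a$ and covariance $\Sigma$, then $W_2(\lambda,N(0,I))^2\ge|a|^2+|\Sigma^{1/2}-I|^2$, with equality for Gaussian $\lambda$ (Gelbrich 1990).

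Let $w$ and $w'$ be the distances from $N(0,I)$ of the laws of $\xi$ and $\xi'$ given $\mathcal G$. Under $\gamma_i$, the vector $\xi$ is Gaussian with some mean $y$. Its covariance is at most $I$ and differs from $I$ by a matrix of rank at most $T$. The law of $\xi$ given $\mathcal G$ has density at most $1/\gamma_i(A_i)$ with respect to this Gaussian law. By the triangle inequality,

$$w^2\le4\log(1/\gamma_i(A_i))+2(|y|^2+T).$$

The same holds for $w'$, and $|y|^2+|y'|^2\le\chi$. Thus (6) yields

$$E[w^2+w'^2]\le E[4\log(1/\rho)+2\chi+4T]\le22\,ET. \tag{7}$$

Finally, let $a,a'$ be the means and $I+S,I+S'$ the covariances of $\xi,\xi'$ given $\mathcal G$. Conditional independence gives $\operatorname{var}(Q\mid\mathcal G)\ge\operatorname{tr}[(I+S)(I+S')]$. Also $EQ^2=n$, $E\operatorname{tr}S=-E|a|^2$ and $E\operatorname{tr}S'=-E|a'|^2$. Therefore

$$\|E[Q\mid\mathcal G]\|_2^2\le E[|a|^2+|a'|^2-\operatorname{tr}SS'].$$

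Write $\Gamma=(I+S)^{1/2}-I$, and define $\Gamma'$ likewise. The positive and negative parts of $S$ satisfy $S_+=2\Gamma_++\Gamma_+^2$, $S_-\le2\Gamma_-$ and $S_-\le I$. It follows that

$$-\operatorname{tr}SS'\le\operatorname{tr}S_+S_-'+\operatorname{tr}S_-S_+'\le8|\Gamma||\Gamma'|+|\Gamma|^2+|\Gamma'|^2\le5(|\Gamma|^2+|\Gamma'|^2).$$

Gelbrich's inequality and (7) now give the required bound:

$$\|E[Q\mid\mathcal G]\|_2^2\le5E[w^2+w'^2]\le110\,ET. \tag{8}$$

## 4 THE MAIN RESULT

We consider a functional $F$ in the Malliavin space $\mathbb D^{1,2}$ (see Nualart 2006) such that:

i) $D^i_tF=R\cdot Y_i(t)$ for $1\le i\le m$, where $R$ is a random vector determined by $B$ and the $Y_i$ are adapted Itô processes,
$$dY_i(t)=\beta_i(t)\,dt+\sum_jK_{ij}(t)\,dB^j(t);$$

ii) the $K_{ij}$ are continuous with $K_{ij}=-K_{ji}$, and $R$, $\sup_t|\beta_i(t)|$ and $\sup_t|K_{ij}(t)|$ have moments of all orders.

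These conditions are verified for SDEs in Section 5. Define an antisymmetric $m\times m$ matrix $\Omega(t)$ and a number $\Lambda$ by

$$\Omega_{ij}(t)=R\cdot K_{ij}(t),\qquad\Lambda=E\int_0^1\|\Omega(t)\|_{\rm tr}\,dt.$$

Let $\mathcal F_n$ be generated by the values of $B$ on the grid of mesh $2^{-n}$. Fix an integer $p$, and let $I$ range over the dyadic intervals of length $\ell=2^{-p}$. Put

$$\Omega_I=\ell^{-1}E\Big[\int_I\Omega(t)\,dt\Bigm|\mathcal F_p\Big].$$

By martingale convergence, as $p\to\infty$,

$$\kappa_p:=\Big(\sum_IE\int_I|\Omega(t)-\Omega_I|^4dt\Big)^{1/4}\to0,\qquad\Lambda_p:=\sum_I\ell\,E\|\Omega_I\|_{\rm tr}\to\Lambda.$$

For $k\ge1$, let $\phi_{I,k}(t)=\sqrt{2/\ell}\cos(2\pi kt/\ell)$ and $\psi_{I,k}(t)=\sqrt{2/\ell}\sin(2\pi kt/\ell)$ on $I$, both being zero elsewhere. The vectors

$$\xi_{I,k}=\int\phi_{I,k}\,dB,\qquad\xi'_{I,k}=\int\psi_{I,k}\,dB$$

are independent standard normal vectors in $R^m$, and they are independent of $\mathcal F_p$.

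*The lower bound.* Let $O_I$ be $\mathcal F_p$-measurable $m\times m$ matrices of operator norm at most 1. Fix $I$ and drop it from the notation. We integrate by parts first in the Gaussian variable $\xi_k^i$, and then in time. Since $\psi_k$ vanishes at the endpoints of $I$,

$$\begin{aligned}-E[F\,O_{ij}\,\xi_k^i\,\xi_k'^j]&=-E\Big[O_{ij}\,\xi_k'^j\int\phi_k(t)D^i_tF\,dt\Big]\\&=\frac{\ell}{2\pi k}E\Big[O_{ij}\,R\cdot\int\psi_k\,dY_i\int\psi_k\,dB^j\Big].\end{aligned}$$

We claim that the last expectation tends to $\ell^{-1}E[O_{ij}\int_I\Omega_{ij}(t)\,dt]$ as $k\to\infty$. The drift term $\int\psi_k\beta_i\,dt$ tends to zero in $L^4$, by the Riemann–Lebesgue lemma and dominated convergence. The $\psi_k$ are uniformly bounded, so the Burkholder–Davis–Gundy inequality lets us replace $K$ by an adapted step process, with an error that is small uniformly in $k$.

For a step interval $I'\subset I$ and a coordinate $l$, the variable

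$$\int_{I'}\psi_k\,dB^l\int_I\psi_k\,dB^j-\mathbf 1_{\{l=j\}}\int_{I'}\psi_k^2\,dt$$

is a double Wiener integral whose kernel tends weakly to zero. It therefore tends weakly to zero in $L^2$. The factor multiplying it is a fixed element of $L^2$, and $\int_{I'}\psi_k^2\,dt\to|I'|/\ell$. This proves the claim.

Summing over $i$, $j$ and $I$, we find that $Q_k=-\sum_I\xi_{I,k}^\top O_I\,\xi'_{I,k}$ satisfies

$$E[FQ_k]=\frac{\Lambda(O)+o(1)}{2\pi k},\qquad\Lambda(O):=\sum_I\ell\,E\operatorname{tr}(O_I^\top\Omega_I). \tag{9}$$

Although the $O_I$ are random, (5) and (8) apply conditionally on $\mathcal F_p$ at no extra cost. Indeed, given $\mathcal F_p$, we can represent $B$ as a known polygonal path plus the bridges of another Brownian motion $\tilde B$. Each observation of $B$ then amounts to one observation of $\tilde B$ of the same kind, and the vectors $\xi_{I,k},\xi'_{I,k}$ are the same for $B$ and $\tilde B$. We accordingly include $\mathcal F_p$ in $\mathcal G$.

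Take $Q=\sum_{k\le n}Q_k$ with $n=\lceil\delta^{-2}\rceil$. Then $\delta\|Q\|_2\le\delta(m2^pn)^{1/2}=O(1)$, while (9) gives

$$E[FQ]=(\Lambda(O)/\pi+o(1))\log(1/\delta)\qquad\text{as }\delta\to0.$$

Given $\mathcal F_p$, we have $Q=Q_U$ for an operator $U$ of norm at most $1/2$. For linear observations, (5) thus gives $\|E[Q\mid\mathcal G]\|_2^2\le ET$. Choose $O_I$ to be the polar factor of $\Omega_I$, so that $\Lambda(O)=\Lambda_p$. Applying (4) and then letting $p\to\infty$, we obtain

$$\liminf_{\delta\to0}\frac{V(F,\delta)^{1/2}}{\log(1/\delta)}\ge\frac\Lambda\pi. \tag{10}$$

To allow binary observations, note that $\|\Omega_I\|_{\rm tr}\le\sum_{i\ne j}|(\Omega_I)_{ij}|$. If $\Lambda_p>0$, there is therefore a pair $i\ne j$ with $\sum_I\ell E|(\Omega_I)_{ij}|\ge\Lambda_p/m^2$. Let $O_I$ have a single nonzero entry, in position $(i,j)$, equal to $1$ if $(\Omega_I)_{ij}\ge0$ and to $-1$ otherwise. Then (8) applies, and

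$$\liminf_{\delta\to0}\frac{V^*(F,\delta)^{1/2}}{\log(1/\delta)}\ge\frac{\Lambda}{11\pi m^2}. \tag{11}$$

In particular, $V^*(F,0)=\infty$ when $\Lambda>0$.

The same test variables control the tail of $T$. Suppose that $\Lambda_p>0$, return to the polar factors, and take $Q=\sum_{k\le n}Q_k/\log(ek)$. By (9), $E[FQ]\to\infty$ as $n\to\infty$. On the other hand, (5) gives

$$\|E[Q\mid\mathcal G]\|_2^2\le2m2^p\,E\sum_{k\le T}\log^{-2}(ek)\le C\,E[T/\log^2(eT)],$$

with $C$ independent of $n$. By (4), every pathwise unbiased estimator with finite variance and linear observations then has

$$E[T/\log^2(eT)]=\infty. \tag{12}$$

*Approximation on dyadic grids.* From now on let $F_n=E[F\mid\mathcal F_n]$, which requires $m2^n$ observations. Put $t_n=2^{-n}\lfloor2^nt\rfloor$. The Gaussian Poincaré inequality, applied given $\mathcal F_n$, involves only the part of $DF$ orthogonal to the step functions on the grid. Hence

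$$\|F-F_n\|_2^2\le\int_0^1E|D_tF-D_{t_n}F|^2\,dt. \tag{13}$$

By i), ii), and the Hölder and Burkholder–Davis–Gundy inequalities,

$$D_tF-D_sF=\Omega(s)(B(t)-B(s))+o(\sqrt{t-s}) \tag{14}$$

in $L^2$, uniformly in $s<t$. Thus $\|F-F_n\|_2^2=O(2^{-n})$ in all cases. It follows that $\sum_nE|F_n-F_{n-1}|<\infty$, so (2) is pathwise unbiased by Fubini's theorem. Since the differences are orthogonal,

$$EZ^2=EF_0^2+\sum_{n\ge1}\frac{E(F_n-F_{n-1})^2}{P(N\ge n)},\qquad T=m2^N. \tag{15}$$

If $a>2$ and $P(N\ge n)=n^{a/2}2^{-n}$ for large $n$, then $EZ^2$ and $E[T/\log^a(eT)]$ are both finite.

Now suppose that $\Lambda=0$. By continuity, $R\cdot K_{ij}(t)=0$ for all $t$ a.s. The variable $R\cdot\int_s^tK_{ij}\,dB^j$ is then a limit in probability of Riemann sums that are all zero. Hence

$$D^i_tF-D^i_sF=R\cdot\int_s^t\beta_i(u)\,du,$$

and (13) gives $\|F-F_n\|_2=O(2^{-n})$. With $P(N\ge n)=2^{-3n/2}$, (15) shows that $EZ^2$ and $ET$ are finite.

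*The matching upper bound.* We subtract from $F$ the Lévy areas of the bridges, weighted by the $\Omega_I$. In terms of their classical Fourier series (see Kloeden and Platen 1992), put

$$A=-\sum_I\sum_{k\ge1}\frac{\ell}{2\pi k}\,\xi_{I,k}^\top\Omega_I\,\xi'_{I,k},\qquad F'=F-A.$$

We estimate $F'$ on dyadic grids and $A$ directly.

Holding the $\Omega_I$ fixed and using their antisymmetry, we have for $t\in I$

$$D_tA=\Omega_I\sum_{k\ge1}\frac{\ell}{2\pi k}\big(\psi_{I,k}(t)\,\xi_{I,k}-\phi_{I,k}(t)\,\xi'_{I,k}\big).$$

The series is the bridge of $B$ on $I$ minus its time average. Therefore, for $s<t$ in $I$,

$$D_tA-D_sA=\Omega_I(B(t)-B(s))+O(t-s)\quad\text{in }L^2.$$

For $n\ge p$ the $\Omega_I$ are $\mathcal F_n$-measurable, so (13) applies to $F'$ and $F_n'=E[F'\mid\mathcal F_n]$. Combining it with (14) and Hölder's inequality gives

$$\limsup_{n\to\infty}2^{n/2}\|F'-F_n'\|_2\le C_m\kappa_p,$$

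where $C_m$ denotes a constant depending only on $m$. Choose $L=2\log_2(1/\delta)+O(1)$ so that $\|F'-F_L'\|_2\le\delta/2$. The terms $F_p'$ and $F_n'-F_{n-1}'$, for $p<n\le L$, then contribute at most

$$(C_m\kappa_p+o(1))\log(1/\delta) \tag{16}$$

to the sum on the right of (3).

To treat $A$, take a singular value decomposition of each $-\Omega_I$. This writes $A$ as a sum of $m2^p$ series of the form

$$\theta\sum_{k\ge1}\frac{\eta_k\eta_k'}{k},\qquad\theta=\frac{\ell\,s_r(\Omega_I)}{2\pi}.$$

Given $\mathcal F_p$, the $\eta_k$ and $\eta_k'$ are independent standard normals, and each is a linear observation. The numbers $E\theta$ add up to $\Lambda_p/(2\pi)$.

Fix an integer $q$, and cut each series into blocks $uq<k\le(u+1)q$, for $u\ge0$. Once the grid values are known, a block costs only $q+1$ observations: we observe its $q$ variables $\eta_k$, after which the block sum is a single linear functional of $B$.

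To estimate a block, observe the grid values and then evaluate the block with probability $\min(1,\theta/\sqrt q)$. Divide the result by this probability, and return zero if the block is not evaluated. For $u\ge1$, this estimator has

$$EZ^2\le\frac{\sqrt q\,E\theta+E\theta^2}{u^2q},\qquad ET\le m2^p+\frac{(q+1)E\theta}{\sqrt q}.$$

Hence $(EZ^2\,ET)^{1/2}\le(E\theta+\varepsilon_q)/u$, where $\varepsilon_q\to0$ as $q\to\infty$ with $p$ fixed. The block $u=0$ contributes a constant.

Keeping $O(\delta^{-2})$ blocks of each series leaves a total error of at most $\delta/2$ in $L^2$. These blocks contribute at most

$$\big(\Lambda_p/\pi+2m2^p\varepsilon_q\big)\log(1/\delta)+O(1) \tag{17}$$

to (3). Add (16) and (17), divide by $\log(1/\delta)$, and let $\delta\to0$, then $q\to\infty$, then $p\to\infty$. This gives

$$\limsup_{\delta\to0}\frac{V(F,\delta)^{1/2}}{\log(1/\delta)}\le\frac\Lambda\pi.$$

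Together with (10), (11), (12) and (15), this proves our main result.

**Theorem 2** *Let $F$ satisfy i) and ii), and let $F_n=E[F\mid\mathcal F_n]$.*

*(a) If $\Lambda=0$, then $\|F-F_n\|_2=O(2^{-n})$. The estimator (2) with $P(N\ge n)=2^{-3n/2}$ is pathwise unbiased, with finite variance and $ET<\infty$.*

*(b) If $\Lambda>0$, no algorithm using linear and binary observations is pathwise unbiased with finite variance and $ET<\infty$. As $\delta\to0$,*

$$V(F,\delta)\sim\frac{\Lambda^2}{\pi^2}\log^2\frac1\delta,$$

*and $V^*(F,\delta)$ has the same order of growth.*

*(c) If $\Lambda>0$, a pathwise unbiased estimator with linear observations, finite variance and $E[T/\log^a(eT)]<\infty$ exists if and only if $a>2$.*

## 5 TWO EXAMPLES

Call $F$ *estimable* if $V^*(F,0)<\infty$.

*Lipschitz final values.* Suppose that the coefficients of (1) have bounded continuous first and second derivatives, and let $F=g(X(1))$ with $g$ Lipschitz. Let $J(t)$ be the Jacobian of $X(t)$ with respect to $x_0$. We use the following standard facts (Nualart 2006, Sections 1.2, 2.2 and 2.3). The suprema of $|X|$, $|J|$ and $|J^{-1}|$ have moments of all orders, $F\in\mathbb D^{1,2}$, and

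$$D^i_tF=G^\top J(1)J(t)^{-1}\sigma_i(X(t))$$

for a bounded random vector $G$. One can take $G=\nabla g(X(1))$ if $g$ is continuously differentiable or $X(1)$ has a density.

Put $R=J(1)^\top G$ and $Y_i=J^{-1}\sigma_i(X)$. By Itô's formula, $K_{ij}=J^{-1}[\sigma_j,\sigma_i](X)$, where $[\sigma_j,\sigma_i]=(\nabla\sigma_i)\sigma_j-(\nabla\sigma_j)\sigma_i$. The drift $\beta_i$ is bounded by a constant times $|J^{-1}|(1+|X|^2)$. Thus i) and ii) hold, with

$$\Omega_{ij}(t)=G^\top J(1)J(t)^{-1}[\sigma_j,\sigma_i](X(t)). \tag{18}$$

Since $J(1)J(t)^{-1}$ is invertible, Theorem 2 yields the following.

**Corollary 1** *Under these assumptions, $g(X(1))$ is estimable if and only if (18) vanishes a.s. for all $i,j,t$. All coordinates of $X(1)$ are estimable if and only if $[\sigma_i,\sigma_j](X(t))=0$ a.s. for all $i,j,t$.*

For the Clark–Cameron functional $F=\int_0^1B^1dB^2$, we have $\Omega_{21}=-\Omega_{12}=1$. Thus $\Lambda=2$ and

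$$V(F,\delta)\sim\frac4{\pi^2}\log^2\frac1\delta.$$

For comparison, here $\|F-F_n\|_2^2=2^{-n}/4$. Use (2) with $P(N\ge n)=2^{-n}$ up to a last level $L=2\log_2(1/\delta)+O(1)$. By (15), the variance is $L/4+O(1)$ and the expected work is $L+2$. Binary refinement is therefore asymptotically within a factor $(\pi/(2\log2))^2\approx5.14$ of the best algorithm with adaptive linear observations.

*Girsanov weights.* Let $b:R^m\to R^m$ be bounded, with bounded continuous first and second derivatives, and let

$$F=\exp\Big(\int_0^1b(B(t))\cdot dB(t)-\frac12\int_0^1|b(B(t))|^2dt\Big).$$

Put $M_i(t)=\int_0^t\partial_ib(B(s))\cdot(dB(s)-b(B(s))\,ds)$. Then

$$D^i_tF=F\,\big(b_i(B(t))-M_i(t)+M_i(1)\big).$$

Conditions i) and ii) hold with $R=F\,(1,M_1(1),\dots,M_m(1))$ and $Y_i=(b_i(B)-M_i,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector of $R^m$. Here

$$\Omega_{ij}(t)=F\,(\partial_jb_i-\partial_ib_j)(B(t)).$$

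Since $F>0$ and $B(t)$ has full support for $t>0$, we have $\Lambda=0$ exactly when $\partial_jb_i=\partial_ib_j$ everywhere.

**Corollary 2** *Under these assumptions, the Girsanov weight $F$ is estimable if and only if $b$ is a gradient.*

Thus, for the functionals and observations considered here, two familiar sufficient conditions are also necessary for pathwise unbiased estimation with finite variance and finite expected work. One is the gradient condition behind the Poisson estimator. The other is the availability of strong order greater than $1/2$: whenever any algorithm succeeds, so does (2) with successive binary refinement.
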